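\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\loc}{\eta_{\mathrm{loc}}}
\newcommand{\PhiT}{\Phi_{\mathrm{THz}}^{\mathrm{MC}}}

\begin{document}

\title{A Short Convergence Proof for Federated Learning\\ over Terahertz Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) over a wideband terahertz (THz) uplink must tolerate beam squint, jitter, compression and erasures in addition to client drift. Baydas and Akan stated a non-convex convergence bound for this setting with four unspecified constants. We give a short, self-contained proof of their inequality with explicit constants, as a consequence of a sharper bound. Each round is written as a stochastic gradient step at the server model plus a random remainder. One linear inequality controls both the remainder and the transmitted energy, so neither the mean nor the variance of a local trajectory has to be computed. Our constants depend on the stepsizes and the channel. Scalar examples show that the dependence on the stepsizes cannot be removed. In particular, the theorem is false if its constants are required to be independent of the server stepsize.
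\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{erahertz} links offer enough bandwidth to exchange large models, which makes them attractive for federated learning \cite{mcmahan}. Their gain, however, varies sharply across the band. Baydas and Akan \cite{BA} proposed a multicarrier model of such an uplink. Their main result \cite[Theorem V.2]{BA} bounds the average squared gradient of the learned model. In that bound additive noise enters through the sum of the inverse subcarrier signal-to-noise ratios, and multiplicative noise through its average over the band. Their argument expands the communication error, splits the aggregate variance into three parts, and bounds the update energy using a cited drift estimate. It then invokes, without proof, a descent inequality for local stochastic gradient descent (SGD).

For an ideal uplink, complete proofs are known. In \cite{scaffold,reddi,yang} the drift of the local iterates is bounded by unrolling a recursion with growth factor $1+O(1/K)$, where $K$ is the number of local steps. In \cite{fednova} the summed squared drift is bounded in terms of itself, and \cite[Lemma D.10]{morishita} closes a similar inequality by induction. The closest result to ours is \cite[Theorem 1]{fedvarp}, which follows \cite{fednova}. For an ideal uplink our bound has the same terms. The recent analysis \cite{abc} allows more general noise and heterogeneity. It gives every client a virtual trajectory and has separate lemmas for the mean of the aggregate, its sampling variance, the drift, and the gradient dissimilarity along trajectories. Compressed updates and noisy links are treated in \cite{cui} and \cite{upadhyay}, respectively.

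Much of the work in such proofs goes into the statistics of gradients at the moving local iterates. We take statistics only of gradients at the server model and of the noise variables. Everything else goes into one random remainder, which may be biased and correlated with the noise. The tools are classical. Comparing a pass of small steps with one gradient step is standard for incremental methods \cite{BT}. Bounding a maximum by a fraction of itself is the usual a priori estimate for Lipschitz differential equations, and is related to the device of \cite{fednova}. The final descent step is that of biased SGD \cite{AS}. Our contributions are as follows:
\begin{itemize}
\item We reduce the analysis of local training to one inequality, $R\le\lambda(M+R)$. It replaces the drift recursion, the update-energy estimate and the variance analysis of local trajectories.
\item We treat all uplink impairments in one second-moment computation, which needs no tail assumption and no independence across subcarriers.
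\item We prove the inequality of \cite[Theorem V.2]{BA} with its original THz penalty and explicit constants. Partial participation, unequal gains and erasures are included. No result of the cited papers is used in the proof.
\item We show that the stronger reading of that theorem, with constants independent of the server stepsize, is false. So is the $O(1/\sqrt T)$ rate deduced in \cite{BA} for a fixed local stepsize, when $K\ge2$.
\end{itemize}

Secs.~\ref{sec:system} and~\ref{sec:channel} describe the learning and channel models. Sec.~\ref{sec:error} decomposes a round, and Sec.~\ref{sec:conv} states the theorem. Sec.~\ref{sec:design} examines its constants, and Sec.~\ref{sec:end} concludes. The whole convergence proof is in Appendices~\ref{app:link}--\ref{app:main}.

\section{System Model}\label{sec:system}

\subsection{Federated Learning Protocol}

The objective is $f=\frac1N\sum_{i=1}^Nf_i$ on $\mathbb R^d$, with $f\ge f^\star>-\infty$, and $w_0$ is fixed. In round $t$ the server sends $w_t$ to a collection $\cS_t$ of $m$ clients. Each of them runs
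\[
x_{i,0}=w_t,\qquad x_{i,k+1}=x_{i,k}-\loc\big(\nabla f_i(x_{i,k})+\xi_{i,k}\big),\qquad 0\le k<K,
\]
and transmits $\Delta_i=x_{i,K}-w_t$. The server obtains a compensated estimate $\widehat\Delta_i$ and sets
\[
w_{t+1}=w_t+\frac{\eta}{m}\sum_{i\in\cS_t}\widehat\Delta_i .
\]
We use the three assumptions of \cite{BA}.

\noindent\textit{A1 (Smoothness):} Each $\nabla f_i$ is $L$-Lipschitz.

\noindent\textit{A2 (Gradient noise):} Given the earlier rounds, $\cS_t$ and all earlier local steps, the vectors $\xi_{i,k}$, $i\in\cS_t$, are independent and centered, with second moments at most $\sigma_{\mathrm{sgd}}^2$.

\noindent\textit{A3 (Heterogeneity):} $\frac1N\sum_{i=1}^N\|\nabla f_i(w_t)-\nabla f(w_t)\|^2\le G^2$.

Throughout we abbreviate
\[
\gamma=\loc,\qquad \sigma=\sigma_{\mathrm{sgd}},\qquad h=\gamma K,\qquad
\tau^2=G^2+\frac{\sigma^2}{K},\qquad \lambda=\gamma L\sqrt{K(K-1)}\le hL .
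\]

\subsection{Sampling and Conditioning}

The sample $\cS_t$ is independent of earlier rounds, and each client appears in it $m/N$ times on average. A client drawn twice computes and transmits twice, independently, and sums over $\cS_t$ count it twice. Let $q$ be such that
\begin{equation}\label{eq:q}
\E\Big\|\frac1m\sum_{i\in\cS_t}v_i\Big\|^2\le\frac qm\cdot\frac1N\sum_{i=1}^N\|v_i\|^2
\qquad\text{for all fixed $v_i$ with }\sum_{i=1}^Nv_i=0 .
\end{equation}
By convexity $q=m$ always works. The usual formulas for the variance of a sample mean give equality in three cases: $q=0$ for full participation, $q=1$ for independent uniform draws, and $q=(N-m)/(N-1)$ for uniform draws without replacement.

When we study a single round, we condition on all earlier rounds and write $w=w_t$, $w^+=w_{t+1}$, $g=\nabla f(w)$ and $\cS=\cS_t$. We let $\cG$ be the $\sigma$-field generated by $\cS$ and the local runs of that round.

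\section{THz Uplink Model and Compensation}\label{sec:channel}

\subsection{Received Update}

The interleaver $\Pi$ is a uniformly random permutation of the coordinates, independent of $\cG$. The vector $\Pi\Delta_i$ is cut into $N_c$ equal blocks $z_i^{(n)}$, one per subcarrier. The server rescales each received block and undoes the permutation:
\begin{equation}\label{eq:link}
\widehat\Delta_i=\Pi^{-1}\bigoplus_{n=1}^{N_c}
\frac{d_i\big(H_i^{(n)}(z_i^{(n)}+e_i^{(n)})+\epsilon_i^{(n)}\big)}{\bar d_i\,\mu_{H,i}^{(n)}} .
\end{equation}
Given $\cG$ and $\Pi$, different uplinks are independent and each has the following properties.

\noindent\textit{a) Gain and erasure:} The gain $H_i^{(n)}$ has mean $\mu_{H,i}^{(n)}>0$, and $H_i^{(n)}/\mu_{H,i}^{(n)}$ has variance at most $\sigma_{H,n}^2$. The delivery indicator $d_i\in\{0,1\}$ has mean $\bar d_i\ge p>0$.

\noindent\textit{b) Compression:} The error $e_i^{(n)}$ is centered and independent of $(d_i,H_i)$, with second moment at most $\omega\|z_i^{(n)}\|^2$.

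\noindent\textit{c) Additive noise:} Given also $(d_i,H_i,e_i)$, the noise $\epsilon_i^{(n)}$ is centered, with second moment at most $\sigma_{\epsilon,n}^2$.

\noindent\textit{d) Mean-bias compensation:} The divisor $\bar d_i\mu_{H,i}^{(n)}$ is the mean of $d_iH_i^{(n)}$. This holds, for instance, when erasures are independent of the gains.

Compensation is thus taken to be exact. The same is done in \cite{BA}, whose proof discards the pilot estimation error and whose bound has no term for it.

\subsection{Second-Moment Description}

Put $\bar\sigma_H^2=\frac1{N_c}\sum_n\sigma_{H,n}^2$ and
\[
\rho=\frac{(1+\omega)(1+\bar\sigma_H^2)}{p^2}-1,\qquad
A_i=\frac1{p^2}\sum_{n=1}^{N_c}\frac{\sigma_{\epsilon,n}^2}{(\mu_{H,i}^{(n)})^2},\qquad
A=\frac1N\sum_{i=1}^NA_i .
\]

\begin{lemma}[Uplink error]\label{lem:link}
Given $\cG$, the errors $E_i=\widehat\Delta_i-\Delta_i$ are centered and pairwise uncorrelated, and
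\[
\E\big[\|E_i\|^2\mid\cG\big]\le\rho\|\Delta_i\|^2+A_i .
\]
\end{lemma}

The channel enters the convergence analysis only through $\rho$ and $A$.

\section{Error Decomposition and Local Drift}\label{sec:error}

\subsection{Noise and Remainder}

Let $r_{i,k}=\nabla f_i(x_{i,k})-\nabla f_i(w)$. Summing the local steps gives
\begin{equation}\label{eq:path}
x_{i,k}-w=-\gamma\Big(k\nabla f_i(w)+\sum_{j<k}\xi_{i,j}\Big)-\gamma\sum_{j<k}r_{i,j},\qquad 0\le k\le K .
\end{equation}
Taking $k=K$ and averaging over $\cS$, we obtain the exact identity
\begin{equation}\label{eq:split}
w^+=w-\eta h\,(g+b+Z),
\end{equation}
where the remainder $b$ and the noise $Z$ are
\[
b=\frac1{mK}\sum_{i\in\cS}\sum_{k<K}r_{i,k},\qquad
Z=\frac1m\sum_{i\in\cS}\big(\nabla f_i(w)-g\big)+\frac1{mK}\sum_{i\in\cS}\sum_{k<K}\xi_{i,k}-\frac1{mh}\sum_{i\in\cS}E_i .
\]

\subsection{Size of the Remainder}

For a family $X=(X_i)_{i\in\cS}$ of random vectors, define the $L^2$ norm
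\[
\|X\|_*=\Big(\E\,\frac1m\sum_{i\in\cS}\|X_i\|^2\Big)^{1/2}.
\]

\begin{lemma}[Remainder and transmitted energy]\label{lem:drift}
Let $hL\le1/4$ and $M=(\|g\|^2+\tau^2)^{1/2}$. Then
\[
\E\|b\|^2\le2\lambda^2M^2,\qquad \|\Delta\|_*^2\le2h^2M^2 .
\]
\end{lemma}

Since $b$ already carries the small factor $\lambda$, it does not need to be averaged over clients. This is why we never need its mean, its variance, or its correlation with $Z$.

\section{Non-convex Convergence}\label{sec:conv}

Let $\bar\mu_H^{(n)}=\frac1N\sum_i\mu_{H,i}^{(n)}$. The THz penalty of \cite{BA}, with the values $a_2=2$ and $a_3=8$ given there, is
\[
\PhiT=\frac1m\Bigg[\sum_{n=1}^{N_c}\frac{\sigma_{\epsilon,n}^2}{(\bar\mu_H^{(n)})^2}
+(\bar\sigma_H^2+\omega)\big(a_2\loc^2K\sigma_{\mathrm{sgd}}^2+a_3\loc^2K^2G^2\big)\Bigg].
\]
It does not record erasures, the spread of gains among clients, or the product $\omega\bar\sigma_H^2$. These enter the constants through
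\[
\delta=\frac1{p^2}-1,\qquad
\kappa=\frac1{p^2}\max\Bigg\{1+\omega,\ \max_n\frac1N\sum_{i=1}^N\bigg(\frac{\bar\mu_H^{(n)}}{\mu_{H,i}^{(n)}}\bigg)^2\Bigg\}.
\]

\begin{theorem}[Convergence over a multicarrier THz uplink]\label{thm:main}
In the model of Secs.~\ref{sec:system} and~\ref{sec:channel}, let $\eta>0$ and
\begin{equation}\label{eq:step}
0<\loc K\le\frac{c_0}{L},\qquad c_0=\min\Big\{\frac14,\ \frac1{\eta\,(2+12\rho/m)}\Big\}.
\end{equation}
Then for every $T\ge1$,
\begin{equation}\label{eq:sharp}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(w_t)\|^2\le
\frac{4(f(w_0)-f^\star)}{\eta hT}
+\frac{4\eta hL}{m}\Big(\frac{\sigma^2}K+qG^2+2\rho\tau^2+\frac A{h^2}\Big)+4\lambda^2\tau^2 .
\end{equation}
In particular, the inequality of \cite[Theorem V.2]{BA},
\begin{equation}\label{eq:BA}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(w_t)\|^2\le
\frac{2(f(w_0)-f^\star)}{\eta\,\loc c_0KT}+\frac{c_1\eta L}{m}\sigma_{\mathrm{sgd}}^2
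+c_2\eta L\,\PhiT+c_3\eta^2L^2KG^2,
\end{equation}
holds with the following constants, where $\nu=\loc/\eta$:
\[
c_1=4\loc\big(1+2\delta+mL(K-1)\nu\big),\qquad
c_2=\frac{4\kappa}{\loc K},\qquad
c_3=\frac{4(q+2\delta)\nu}{mL}+4(K-1)\nu^2 .
\]
\end{theorem}

The constants do not depend on $T$, $w_0$, the dimension, $\sigma_{\mathrm{sgd}}$, $G$ or the additive noise levels. The server stepsize enters $c_1$ and $c_3$ only through $\nu$, which may be replaced by $1$ whenever $\eta\ge\loc$.

The second entry of $c_0$ is an explicit version of the smallness assumption made in Step~5 of the proof in \cite{BA}. Some such condition is needed. For $K=1$, $f_i(x)=Lx^2/2$ and no noise, the iteration is $w_{t+1}=(1-\eta hL)w_t$, which diverges from any $w_0\ne0$ when $\eta hL>2$.

\section{Limits on the Constants and Design Implications}\label{sec:design}

\subsection{Error Floors}

The statement in \cite{BA} does not say what $c_0,\dots,c_3$ may depend on, but the design rules derived from it treat them as independent of $\eta$. The next result shows that this is not possible. It plays no part in the proof of Theorem~\ref{thm:main}. Write $\Gamma=\liminf_{T\to\infty}\frac1T\sum_{t<T}\E\|\nabla f(w_t)\|^2$.

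\begin{proposition}[Unavoidable error floors]\label{prop:lower}
Let $d=N_c=1$ and $\rho=0$, and assume \eqref{eq:step}. In each case below there is a convex problem satisfying A1--A3 with the stated property.
\begin{enumerate}
\item[(a)] If $N=m=2$, $K\ge2$ and $\sigma=A=0$, then $|f'(w_t)|^2\ge\lambda^2G^2/128$ for all $t$. The problem and $w_0$ do not depend on $\eta$.
\item[(b)] If $K=2$ and $G=A=0$, then $\Gamma\ge\gamma^2L^2\sigma^2/256$.
\item[(c)] If $N\ge2$ and one of the three sampling schemes listed after \eqref{eq:q} is used, then
$\Gamma\ge\frac{\eta hL}{4m}\big(\sigma^2/K+qG^2+A/h^2\big)$.
\end{enumerate}
\end{proposition}

The effects behind (a) and (b) are known. The bias caused by a fixed local stepsize appears in \cite{li,scaffold}, and the bias caused by noise on a piecewise quadratic loss appears in \cite{woodworth,glasgow}.

Let $T\to\infty$ in \eqref{eq:BA} for these problems, taking $\sigma=G=0$ in (c). Any valid constants must then satisfy, respectively,
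\[
c_3\ge\frac{(K-1)\nu^2}{128},\qquad c_1\ge\frac{\loc mL\nu}{256},\qquad c_2\ge\frac{\kappa}{4\loc K}.
\]
For the last bound we used $A/m=\kappa\PhiT$, which holds here because $\frac1N\sum_i(\bar\mu_H^{(1)}/\mu_{H,i}^{(1)})^2\ge1$ by Jensen's inequality. These lower bounds match the corresponding terms of Theorem~\ref{thm:main} up to numerical factors.

\subsection{Stepsize Schedules}

With $\loc$ fixed and $\eta\propto T^{-1/2}$, the bound \eqref{eq:sharp} is $O(T^{-1/2})+4\lambda^2\tau^2$. For $K=1$ we have $\lambda=0$, and the rate claimed in \cite{BA} follows. For $K\ge2$, Proposition~\ref{prop:lower}(a) shows that the gradient need not tend to zero under this schedule.

Convergence is restored by shrinking the local stepsize. If $A=0$, a fixed $\eta$ and $\loc\propto T^{-1/2}$ give $O(T^{-1/2})$. If $A>0$, smaller updates are more exposed to receiver noise, and the choice $\eta\propto T^{-1/2}$, $\loc\propto T^{-1/6}$ gives $O(T^{-1/3})$.

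\section{Conclusion}\label{sec:end}

We proved the multicarrier convergence bound of \cite{BA} from first principles, with explicit constants. Three points emerge:
\begin{itemize}
\item \textit{One drift inequality suffices:} Once gradients are compared with their values at the server model, the triangle inequality bounds both the remainder and the transmitted energy.
\item \textit{Weak subcarriers set an error floor:} The inverse-gain sum $A$ appears in both the upper and the lower bound, with coefficients that differ by a factor of $16$.
\item \textit{The local stepsize governs drift:} Reducing the server stepsize alone does not remove it.
\end{itemize}
Compensation from finitely many pilots and a noisy downlink are not covered here.

\appendices

\section{Proof of Lemma~\ref{lem:link}}\label{app:link}

\begin{proof}
Condition on $\cG$ and $\Pi$. By b)--d), the $n$-th block in \eqref{eq:link} has mean $z_i^{(n)}$. So the $E_i$ are centered and independent, and they remain centered and uncorrelated after averaging over $\Pi$. Second moments of independent factors multiply, and $d_i\le1$, $\bar d_i\ge p$. Hence the $n$-th block has second moment at most
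\[
\frac1{p^2}\bigg[(1+\sigma_{H,n}^2)(1+\omega)\|z_i^{(n)}\|^2+\frac{\sigma_{\epsilon,n}^2}{(\mu_{H,i}^{(n)})^2}\bigg].
\]
Each coordinate falls in block $n$ with probability $1/N_c$, so $\|z_i^{(n)}\|^2$ averages over $\Pi$ to $\|\Delta_i\|^2/N_c$. Summing over $n$ gives $\E[\|\widehat\Delta_i\|^2\mid\cG]\le(1+\rho)\|\Delta_i\|^2+A_i$. Now subtract the squared norm of the mean, $\|\Delta_i\|^2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

\begin{proof}
Let $R=\max_{k<K}\|r_{\cdot,k}\|_*$. It is finite because, by A1 and A2, a local step preserves square integrability. The terms in the bracket of \eqref{eq:path} are orthogonal by A2. By A3 the bracket therefore has squared norm at most $k^2(\|g\|^2+G^2)+k\sigma^2\le kKM^2$. The triangle inequality gives
\begin{equation}\label{eq:key}
\|x_{\cdot,k}-w\|_*\le\gamma\sqrt{kK}\,M+\gamma kR\le\gamma\sqrt{kK}\,(M+R),\qquad 0\le k\le K .
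\end{equation}
Since $\|r_{i,k}\|\le L\|x_{i,k}-w\|$, the cases $k\le K-1$ yield
\[
R\le\lambda(M+R).
\]
As $\lambda\le1/4$, it follows that $M+R\le\frac43M\le\sqrt2M$. By convexity, $\E\|b\|^2\le R^2\le2\lambda^2M^2$. The case $k=K$ of \eqref{eq:key} gives $\|\Delta\|_*\le\sqrt2\,hM$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Put $s=\eta h$. Condition \eqref{eq:step} gives $\lambda\le hL\le\frac14$, $sL\le\frac12$ and $sL\rho/m\le\frac1{12}$.

\emph{Step 1: Noise.} The first sum in $Z$ is a centered function of $\cS$. By A2 and Lemma~\ref{lem:link}, this sum, the individual $\xi_{i,k}$ and the individual $E_i$ are centered and mutually orthogonal. Thus $\E Z=0$, and \eqref{eq:q} and the two lemmas give
\begin{equation}\label{eq:Z}
\E\|Z\|^2\le\frac1m\Big(qG^2+\frac{\sigma^2}K+2\rho M^2+\frac A{h^2}\Big).
\end{equation}

\emph{Step 2: Descent.} Since $sL\le\frac12$, we have $\frac{Ls^2}2\|g+b+Z\|^2\le\frac s2\|g+b\|^2+Ls^2\|Z\|^2$. Smoothness and \eqref{eq:split} then give, for every outcome,
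\begin{align*}
f(w^+)-f(w)&\le-s\langle g,g+b+Z\rangle+\tfrac s2\|g+b\|^2+Ls^2\|Z\|^2\\
&=-\tfrac s2\|g\|^2+\tfrac s2\|b\|^2-s\langle g,Z\rangle+Ls^2\|Z\|^2 .
\end{align*}
Take expectations and insert Lemma~\ref{lem:drift} and \eqref{eq:Z}:
\[
\frac2s\big(\E f(w^+)-f(w)\big)\le-\|g\|^2+\Big(2\lambda^2+\frac{4sL\rho}m\Big)\big(\|g\|^2+\tau^2\big)
+\frac{2sL}m\Big(qG^2+\frac{\sigma^2}K+\frac A{h^2}\Big).
\]
Here $2\lambda^2+4sL\rho/m\le\frac18+\frac13<\frac12$. Therefore
\[
\|g\|^2\le\frac4s\big(f(w)-\E f(w^+)\big)+C,
\]
where $C$ is the sum of the last two terms of \eqref{eq:sharp}. Together with $f\ge f^\star$, this shows inductively that every $f(w_t)$ is integrable. Taking total expectations and averaging over $t<T$ proves \eqref{eq:sharp}.

\emph{Step 3: Reading off the constants.} The first term of \eqref{eq:sharp} is at most that of \eqref{eq:BA}, because $c_0\le\frac12$. By definition,
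\[
\rho\le\delta+\kappa(\bar\sigma_H^2+\omega),\qquad
A\le\kappa\sum_n\frac{\sigma_{\epsilon,n}^2}{(\bar\mu_H^{(n)})^2},\qquad
2h^2\tau^2\le a_2\gamma^2K\sigma^2+a_3\gamma^2K^2G^2 .
\]
Hence
\[
C\le\frac{4\kappa}h\,\eta L\,\PhiT+\frac{4\eta hL}m\Big(\frac{\sigma^2}K+qG^2+2\delta\tau^2\Big)+4\lambda^2\tau^2 .
\]
The first term is $c_2\eta L\PhiT$. In the other two, the total coefficient of $\sigma^2$ is $c_1\eta L/m$ and that of $G^2$ is $c_3\eta^2L^2K$. This proves \eqref{eq:BA}.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
Let $s=\eta h$ and $\beta=\frac1K\sum_{k<K}(1-\gamma L)^k$. Bernoulli's inequality gives $(1-\gamma L)^k\ge\frac34$ for $k\le K$. Hence $1-(1-\gamma L)^k=\gamma L\sum_{j<k}(1-\gamma L)^j\ge\frac34k\gamma L$. It follows that $\frac34\le\beta\le1$ and $1-\beta\ge\frac38(K-1)\gamma L$.

\emph{Case (a).} Put $a=2G/3$. Let $f_1'(x)$ be $Lx$ clipped to $[-2a,2a]$, and let $f_2'(x)=-a$. Then $f$ is convex and bounded below, and $|f_i'-f'|\le3a/2=G$ everywhere. Start at $w_0=a/(\beta L)$, so that $0\le Lw_0\le4a/3$. The iterates of client~1 are $(1-\gamma L)^kw_0$, and clipping is never active. Thus $\Delta_1=-h\beta Lw_0=-ha$, while $\Delta_2=ha$. So $w_t=w_0$ for all $t$ and all $\eta$, and
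\[
f'(w_0)=\frac a2\Big(\frac1\beta-1\Big)\ge\frac G3(1-\beta)\ge\frac{(K-1)\gamma LG}8 .
\]
Square this and use $K-1\ge K/2$.

\emph{Case (b).} Let every $f_i$ equal $f$, where $f'(x)=L\max\{x,x/2\}$. Let the gradient noises be independent and uniform on $\{-\sigma,\sigma\}$. Then $\E[w_{t+1}\mid w_t]=w_t-s\,u(w_t)$, where
\[
u(x)=\tfrac12\Big(f'(x)+\E f'\big(x-\gamma f'(x)-\gamma\xi\big)\Big),\qquad u(0)=\frac{\gamma L\sigma}8 .
\]
The map $x\mapsto x-\gamma f'(x)$ is $1$-Lipschitz, so $u$ is $L$-Lipschitz. Therefore $2|f'(x)|\ge L|x|\ge u(0)-u(x)$, and
\[
\frac2T\sum_{t<T}\E|f'(w_t)|\ge\frac{\gamma L\sigma}8-\frac{w_0-\E w_T}{sT}.
\]
By \eqref{eq:sharp} with $T+1$ rounds, $\E|f'(w_T)|^2=O(T)$, and so $\E|w_T|=O(\sqrt T)$. The last term thus tends to zero, and Jensen's inequality gives $\Gamma\ge(\gamma L\sigma/16)^2$.

\emph{Case (c).} Let $f_i(x)=Lx^2/2+v_ix$ with $\sum_iv_i=0$ and $\frac1N\sum_iv_i^2=G^2$. Take independent centered Gaussian gradient and channel noises with variances $\sigma^2$ and $\sigma_{\epsilon,1}^2$. Then
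\[
\Delta_i=-h\beta(Lw_t+v_i)-\gamma\sum_{k<K}(1-\gamma L)^{K-1-k}\xi_{i,k}.
\]
So $w_{t+1}=(1-\alpha)w_t+\zeta_t$, where $\alpha=s\beta L\in(0,\frac12]$ and the $\zeta_t$ are i.i.d.\ and centered. Since \eqref{eq:q} holds with equality, their variance satisfies
\[
V\ge\frac9{16}\cdot\frac{s^2}m\Big(qG^2+\frac{\sigma^2}K+\frac A{h^2}\Big).
\]
Finally $\E w_t^2\to V/(\alpha(2-\alpha))\ge V/(2sL)$. Hence $\Gamma\ge LV/(2s)$, and $\frac9{32}\ge\frac14$ gives the claim.
\end{proof}

\end{document}
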